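# How Many Trial Balloons? Few-or-All Discovery among Comparable, Equally Correlated Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trial balloon model of Sapiro-Gheiler (2022), a principal publicly discovers an agent's values for projects and then proposes a bundle, which passes if its expected value is nonnegative. We let her discover any subset of $N$ projects and ask how large a subset she chooses. Values are normal with common correlation $\rho\in(0,1)$, her payoff is additive, and projects are comparable: their means, variances, and relative weights obey fixed bounds. Then every optimal set contains either all $N$ projects or at most $K$ of them, where $K$ does not depend on $N$. Past a threshold of order $\sqrt{N/\log N}$, every further discovery strictly helps, and this order cannot be lowered. Each finite number of discoveries is optimal in some family of arbitrarily large agendas, and the dichotomy fails for independent projects. For large replicas of a generic agenda, we also give an explicit index that the projects in a best set of fixed size must maximize.

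*JEL Classification:* D72, D82, D83

## 1. Introduction

A committee drafting a bill with hundreds of provisions can hold public hearings on any of them before deciding which to include. A hearing shows whether one provision is popular, and it also changes what the audience expects of the others. The committee could examine one provision, a tenth of them, or the whole list.

Sapiro-Gheiler (2022) models this situation with a principal who publicly *discovers* an agent's value for a project and then asks him to approve a bundle. He shows that when one discovery is allowed, a *trial balloon*, meaning a disfavored project with high variance, is a better choice than a consensus project. The limit on discoveries is an assumption, motivated by scarce time and attention. We remove it and ask how many projects a principal with a long agenda would choose to discover.

The answer is a few or all. Suppose that project values are normal with a common correlation in $(0,1)$, and that means, variances, and relative weights obey fixed bounds. Theorem 1 gives a number $K$, independent of the length $N$ of the agenda, such that every incomplete set of more than $K$ projects is strictly worse than full discovery. Thus on a long agenda it is never optimal to discover a tenth of the projects, or all but one. The projects need not be symmetric, and discovery is free. "A few" need not mean zero or one: every finite number occurs for suitable parameters (Proposition 3).

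Two forces produce this result. A discovery moves beliefs about the whole agenda, which can spoil a bundle that would have passed. It also lets the principal sort, keeping the project if it turns out well and replacing it otherwise. After $k$ discoveries, with $k$ above a fixed bound, the cost of moving common beliefs is at most of order $1/k^2$. The gain from sorting is at least of order $\log(2N/k)/N$. These bounds cross at $k$ of order $\sqrt{N/\log N}$, and Theorem 2 shows that this is the correct order for the point beyond which every discovery helps.

We then ask which few projects are chosen. For large replicas of an agenda with a unique highest ratio of mean to standard deviation, Theorem 3 gives an index. In replicas of the original two-project agenda with equal variances, a single discovery is still best spent on a trial balloon. Any fixed number $k\ge2$ of discoveries, however, is best spent entirely on consensus projects once the replica is large enough.

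Finally, we extend the dichotomy to unequal positive correlations, to replicated agendas with several common factors, and to small costs of discovery.

## 2. Related Literature

The model and the terms *trial balloon* and *spoiling* are due to Sapiro-Gheiler (2022). With additive payoffs, that paper partially compares one discovery with two when $N=2$. For larger $N$ it compares single discoveries when only one project has a negative mean. It also treats perfect complements and perfect substitutes, where spoiling is absent. To our knowledge, the choice among all $2^N$ discovery sets under additive payoffs has not been studied.

Our problem is a constrained form of Bayesian persuasion (Kamenica and Gentzkow, 2011). Bardhi (2024) studies which correlated Gaussian attributes of a project should be sampled to influence a decision. Jia, Wang, and Xu (2026) study separate experiments on the coordinates of a sum that is compared with a threshold. Our principal also chooses which coordinates enter the sum after seeing the evidence, and this is the source of the gain from sorting. In Pernoud and Yang (2025), a seller bundles equally correlated goods while the buyer chooses a one-dimensional signal. Le Treust and Tomala (2019) consider many independent persuasion problems under an exogenous limit on communication.

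Lewis and Sappington (1994) and Johnson and Myatt (2006) give conditions under which a seller wants buyers to have either the least or the most information available. Our dichotomy is in that spirit, but every fixed positive number of discoveries can be optimal here. Our extension to several factors is organized by the linear span of the signals, a notion that is also central to the learning model of Liang and Mu (2020).

## 3. Model

An *agenda* consists of projects $i\in[N]=\{1,\dots,N\}$. The principal (she) gives them weights $w_i>0$ that sum to one. The agent (he) values project $i$ at
$$v_i=\mu_i+\sigma_ix_i,\qquad x_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\varepsilon_i ,$$
where $\sigma_i>0$ and $Z,\varepsilon_1,\dots,\varepsilon_N$ are independent standard normals. Neither player initially observes them. Except in Proposition 2, we assume $\rho\in(0,1)$. For a vector $y$ we write $y(S)=\sum_{i\in S}y_i$. The standard normal distribution function and density are $\Phi$ and $\phi$.

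Play proceeds as follows.

1. The principal selects a *discovery set* $A\subseteq[N]$.
2. The values $v_A=(v_i)_{i\in A}$ become public, and the vector of posterior means is $m=\mathbb E[v\mid v_A]$.
3. The principal proposes any bundle $S\subseteq[N]$, possibly empty.
4. If $m(S)\ge0$, the bundle passes and she earns $w(S)$. Otherwise she earns zero.

Her realized and expected payoffs are therefore
$$V=\max\{w(S):m(S)\ge0\},\qquad \Pi(A)=\mathbb E[V].$$
A set is *optimal* if it maximizes $\Pi$. It is a *best set of size $k$* if it maximizes $\Pi$ among sets of that size.

An agenda is *$L$-regular* if, for every $i$,
$$|\mu_i|\le L,\qquad 1/L\le\sigma_i\le L,\qquad 1/L\le Nw_i\le L .$$
This is the sense in which projects are comparable.

The *$n$-fold replica* of a base agenda with $T$ projects has $N=nT$ projects, all with pairwise correlation $\rho$. It contains $n$ copies of each base project $t$, each with mean $\mu_t$, standard deviation $\sigma_t$, and weight $w_t/n$. We write $t(i)$ for the base project of which $i$ is a copy. All replicas of a given agenda are $L$-regular for a common $L$.

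A two-project agenda is *contested* if $\mu_1<0\le\mu_2<-\mu_1$. This is the main case in Sapiro-Gheiler (2022). Project 2 is the *consensus project*, and project 1 is a *trial balloon* if $\sigma_1\ge\sigma_2$.

## 4. Multi-Project Discovery

We begin with two benchmarks, then determine how many projects can be discovered at an optimum, and then which ones. The text explains the ideas, and Appendix A contains all proofs.

### 4.1. Benchmark Cases

If only one discovery is allowed, lengthening the agenda by replication preserves the case for trial balloons.

**Proposition 1 (One Discovery).** *In every replica of a contested agenda with $\sigma_1\ge\sigma_2$, discovering one copy of project 1 is at least as good as discovering one copy of project 2.*

The principal can leave the trial balloon out of bundles that are expected to pass. She can put it into bundles that are expected to fail, where its variance helps.

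If the number of discoveries is unrestricted but projects are independent, the optimal number can be far from both extremes.

**Proposition 2 (Independent Projects).** *Let $\rho=0$. There are constants $c,C>0$ and $1$-regular agendas with arbitrarily large $N$ in which every optimal set satisfies $N^c\le|A|\le C\sqrt N$.*

In these agendas the grand bundle falls slightly short of approval. Discovery identifies bad projects to drop, but too much of it makes the total too volatile.

### 4.2. Few or All

Any fixed correlation in $(0,1)$ eliminates such intermediate optima.

**Theorem 1 (Few or All).** *Fix $\rho\in(0,1)$ and $L\ge1$. There are constants $K,c,C>0$, depending only on $\rho$ and $L$, with the following property. In every $L$-regular agenda, every set $A$ of size $k$ with $K<k<N$ satisfies*
$$\Pi(A\cup\{i\})-\Pi(A)\ \ge\ c\,\frac{\log(2N/k)}{N}-\frac{C}{k^2}\qquad\text{for all } i\notin A, \tag{1}$$
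*and*
$$\Pi([N])-\Pi(A)\ \ge\ \frac c2\cdot\frac{N-k}{N}. \tag{2}$$
*In particular, every optimal set has at most $K$ projects or equals $[N]$.*

Consider first the negative term in (1). After $k$ discoveries, one more moves beliefs about each other project by order $1/k$. This revision has mean zero, and uncertainty about the earlier discoveries smooths the payoff. The expected cost is therefore of second order.

For the positive term, consider a bundle of about $j$ projects. Adding or replacing the newly discovered project can raise the bundle's value by a constant. That raises its probability of passing by order $1/j$. Each bundle size accounts for about $1/N$ of the principal's payoff, and summing over $j$ between $k$ and $N$ gives the logarithm. This gain can be as small as the weight of a single project, so the proof treats indivisibilities exactly.

Summing (1) over all remaining projects gives (2). The gains add up to at least order $(N-k)/N$, and the costs to at most order $(N-k)/(kN)$. So finishing the job pays once $k$ exceeds a constant. The next individual discovery can remain harmful for much longer.

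**Theorem 2 (The Point of No Return).** *Fix $\rho\in(0,1)$.*

1. *For every $L$ there is $C$ such that, in every $L$-regular agenda with $N\ge2$, we have $\Pi(A\cup\{i\})>\Pi(A)$ whenever $|A|\ge C\sqrt{N/\log N}$ and $i\notin A$.*
2. *There are a contested agenda and $c>0$ such that the following holds in all sufficiently large replicas. Full discovery is the unique optimum, yet $\Pi(A')<\Pi(A)$ whenever $1\le|A|\le c\sqrt{N/\log N}$ and $|A'|=2|A|$.*

Taking $A\subset A'$ in part 2 shows that the order in part 1 cannot be lowered. In that example, a principal who compared one discovery with two, then two with four, and so on, would find each doubling harmful for a long time. She would still do best by discovering everything.

### 4.3. Which Few?

Fix a base agenda and put $\theta_t=\mu_t/\sigma_t$. The agenda *has a leader* if $\theta_t$ has a unique maximizer, which we denote by $*$. This holds generically, and it holds for every contested agenda. Define
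$$\gamma_k=\frac{k\rho}{1-\rho+k\rho},\qquad r_k=\sqrt{\rho\gamma_k},$$
so that $r_0=0$, $r_1=\rho$, and $r_k$ increases strictly to $\sqrt\rho$. After $k$ discoveries, each undiscovered copy of project $t$ has posterior mean $\sigma_t(\theta_t+z)$, where $z\sim N(0,r_k^2)$. Let
$$F(z)=\max\Big\{\sum_tw_ta_t:\ a\in[0,1]^T,\ \sum_ta_t\sigma_t(\theta_t+z)\ge0\Big\},\qquad P(r)=\mathbb E[F(rZ)].$$
Thus $P(r_k)$ is the payoff from the common revision alone, with divisible projects. For $k\ge1$, define the *rescue index* of project $t$ by
$$I_k(t)=\mathbb E\big[(\mu_t+\sigma_t\xi_k)^+\big],\qquad \xi_k\sim N\Big(-\frac{\theta_*}{\gamma_k},\ (1-\rho)\Big(1-\frac1k\Big)\Big).$$

**Theorem 3 (The Rescue Index).** *Fix $\rho\in(0,1)$, a base agenda with a leader, and $k\ge1$. Uniformly over sets $A$ of size $k$ in the $n$-fold replica,*
$$\Pi(A)=P(r_k)+\frac{\log n}{n}\cdot\frac{w_*\,\phi(\theta_*/r_k)}{\sigma_*\,r_k}\sum_{i\in A}I_k(t(i))+O\Big(\frac1n\Big). \tag{3}$$
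*Consequently:*

1. *If a set of size $k$ is optimal for infinitely many $n$, then $P(r_k)\ge P(r_j)$ for all $j\ge0$.*
2. *For large $n$, every best set of size $k$ contains only copies of projects that maximize $I_k$.*

The index comes from states in which $z$ is just below $-\theta_*$. There every undiscovered project has negative expected value, but copies of the leader are almost acceptable. A discovered project with positive value can then carry many of them to approval. The index is that project's expected positive value in such states.

**Corollary 1 (Two Discoveries Differ from One).** *Fix $k\ge2$ and all parameters of a contested agenda except $\sigma_1$. There is $\bar\sigma_k>\sigma_2$ such that, for each $\sigma_1\neq\bar\sigma_k$ and all sufficiently large replicas, every best set of size $k$ contains only copies of project 2 if $\sigma_1<\bar\sigma_k$, and only copies of project 1 if $\sigma_1>\bar\sigma_k$.*

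For $\sigma_2\le\sigma_1<\bar\sigma_k$, this reverses Proposition 1. A single discovery that is bad enough to spoil the consensus projects has negative value itself, so it rescues nothing. With two discoveries, one can be good while their average is bad, and a higher mean makes this more likely. The index term in (3) exceeds the remainder only by a factor $\log n$, so the reversal may require a very large replica.

It remains to show that small sets can beat all other sets, including $[N]$.

**Proposition 3 (Every Number Occurs).** *For every $\rho\in(0,1)$ and integer $k\ge0$, there is a contested agenda with $\sigma_1=\sigma_2$ such that, in all sufficiently large replicas, every optimal set has exactly $k$ projects.*

Hence the bound $K$ in Theorem 1 must depend on $L$. For $k\ge2$, Corollary 1 shows that the principal in these agendas discovers $k$ consensus projects and no trial balloons.

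## 5. Extensions

### 5.1. Unequal Correlations and Several Factors

In a *factor agenda*, values are
$$v_i=\mu_i+\beta_i\cdot Z+\tau_i\varepsilon_i,$$
where $Z$ is standard normal in $\mathbb R^q$, $\tau_i>0$, and $\beta_i\cdot\beta_j>0$ for all $i,j$. It is *$L$-regular* if $q$, $|\mu_i|$, and $|\beta_i|$ are at most $L$, all $\beta_i\cdot\beta_j\ge1/L$, and all $\tau_i$ and $Nw_i$ lie in $[1/L,L]$. In a replica, the copies share $Z$ and have independent $\varepsilon_i$.

Our proofs of Theorem 1 and part 1 of Theorem 2 cover all $L$-regular factor agendas with $q=1$, so correlations need not be equal. With several factors, the principal may reveal some factors and leave others largely unknown. The dichotomy then takes the following form.

**Theorem 4 (A Subspace and a Few).** *For every base factor agenda there is $K$ such that every optimal set $A$ in every replica has the following structure. For some linear subspace $U\subseteq\mathbb R^q$, the set $A$ contains all copies of each project with $\beta_t\in U$, and at most $K$ copies of each other project.*

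### 5.2. Costly Discovery

Suppose each discovery in the model of Section 3 costs $\kappa/N$. Completing a set of size $k$ then costs $\kappa(N-k)/N$. By (2), the few-or-all conclusion survives whenever $\kappa<c/2$, where $c$ is the constant in Theorem 1.

## 6. Conclusion

Among many comparable normal projects with a common correlation in $(0,1)$, a principal who withholds anything discovers only a bounded number of projects. A focus on a few headline items can therefore arise without any limit on attention. Which items she picks can depend on whether she picks one or several.

Our bounds hold for every $N$, but we have not optimized the constants, and the dichotomy says nothing when $N\le K+1$. We have also treated only simultaneous discovery. Finding the best $K$ and treating sequential discovery remain open.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters held fixed in the statement being proved.

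### Proof of Proposition 1

After discovering only project $i$, we have $m(S)=\mu(S)+b^i(S)x_i$, where
$$b^i(S)=\rho\,\sigma(S)+(1-\rho)\sigma_i\mathbf 1\{i\in S\}.$$
Since $\mathbb E[V]=\int_0^1\mathbb P(V>u)\,du$,
$$\Pi(\{i\})=\int_0^1\Phi\Big(\max_{S:\,w(S)>u}\frac{\mu(S)}{b^i(S)}\Big)\,du .$$
Let $i$ be a copy of project 1 and $j$ a copy of project 2. For each nonempty $S$, it suffices to find $S'$ with the same number of copies of each project and $\mu(S')/b^i(S')\ge\mu(S)/b^j(S)$.

If $\mu(S)\ge0$, then $S$ omits some copy of project 1, because $\mu_1+\mu_2<0$. Choose $S'$ omitting $i$. Then $b^i(S')\le b^j(S)$, as required.

If $\mu(S)<0$, then $S$ contains a copy of project 1. Choose $S'$ containing $i$. Then $b^i(S')\ge b^j(S)$ because $\sigma_1\ge\sigma_2$, again as required. ∎

### Proof of Proposition 2

Let $D$ be a large integer, $N=D^4$, $\sigma_i=1$, and $w_i=1/N$. Give $(N+D)/2$ projects mean $-1$ and the others mean $1$. The expected number of omitted projects is $\ell(A)=N(1-\Pi(A))$. The grand bundle falls short of approval by $\Delta=(D-\varepsilon(A))^+$.

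Let $|A|=k\ge1$. The event $\varepsilon(A)\le-\sqrt k$ has probability $\Phi(-1)>0.15$. The event $\max_{i\in A}|\varepsilon_i|>4\sqrt{\log(2+k)}$ has probability at most $2k(2+k)^{-8}<0.01$. When the first occurs and the second does not, $\Delta\ge D+\sqrt k$ and each omission reduces the shortfall by at most $1+4\sqrt{\log(2+k)}$. Hence
$$\ell(A)\ge c\,\frac{D+\sqrt k}{\sqrt{\log(2+k)}}. \tag{4}$$
This also holds for $k=0$, where $\ell=D$.

Now let $A_0$ consist of $D^2$ projects with mean $-1$, and put $s=\sqrt{\log D}$. The number of $i\in A_0$ with $\varepsilon_i\le-s$ is binomial with mean $D^2\Phi(-s)\ge2D^{5/4}$. Also $\mathbb E\Delta^2\le2D^2$. By Chebyshev's inequality, outside an event of probability $CD^{-1/2}$ there are at least $D^{5/4}$ such projects and $\Delta\le D^{5/4}$. It then suffices to omit $\lceil\Delta/s\rceil$ of them.

In every event, at most $4\Delta+1$ omissions are needed. If $\Delta\le N/4$, the principal can omit $\lceil\Delta\rceil$ undiscovered projects with mean $-1$, and otherwise she can omit everything. By the Cauchy–Schwarz inequality,
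$$\ell(A_0)\le \frac{\mathbb E\Delta}{s}+1+CD^{3/4}\le\frac{CD}{\sqrt{\log D}} .$$

An optimal set has $\ell(A)\le\ell(A_0)$. The term $D$ in (4) then gives $\log(2+k)\ge c\log D$. The term $\sqrt k$, together with $\log(2+k)\le5\log D$, gives $k\le CD^2$. For large $D$ these are the stated bounds. ∎

### Proof of Theorem 1

We prove the key estimate for the factor agendas of Section 5.1. An $L$-regular agenda of Section 3 is an $L'$-regular factor agenda with $q=1$, $\beta_i=\sigma_i\sqrt\rho$, $\tau_i=\sigma_i\sqrt{1-\rho}$, and $L'=L^2/(\rho(1-\rho))$. The posterior covariance of $Z$ given $v_A$ is
$$Q_A=\Big(I+\sum_{j\in A}\tau_j^{-2}\beta_j\beta_j^{\top}\Big)^{-1}.$$

**Lemma 1.** *For every $L\ge1$ there are $k_0,c,C>0$ such that, in every $L$-regular factor agenda, if $|A|=k\ge k_0$ and $i\notin A$, then*
$$\Pi(A\cup\{i\})-\Pi(A)\ge c\,\frac{\log(2N/k)}N-C\,|Q_A\beta_i|^2 .$$

*Proof.* Put $\delta=|Q_A\beta_i|$. We may assume that $\delta\le\delta_0$ for a small constant $\delta_0$ chosen below. Indeed, for $\delta>\delta_0$ the right side is below $-1$ once $C$ is large.

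*Step 1: A formula for the payoffs.* Let $X$ be the standardization of $v(A)$, and let $b_j=\operatorname{Cov}(v_j,X)$. All covariances between values are at least $1/L$, and all standard deviations are at most $2L$. Therefore
$$\frac1{2L^2}\le b_j\le2L .$$
Let $m=\mathbb E[v\mid v_A]$ and $y=m-bX$. Since $X$ is a function of $v_A$, we have $\operatorname{Cov}(m_j,X)=b_j$. Thus $y$ is independent of $X$.

Let $\eta$ be the standardization of $v_i-m_i$. It is a standard normal independent of $(X,y)$. Discovering $i$ changes the posterior mean to $m+\eta d$, where $d_j=\operatorname{Cov}(v_j,\eta)$. Here $d_i=\operatorname{Var}(v_i\mid v_A)^{1/2}\ge\tau_i$, $d_j=0$ for $j\in A$, and $d_j=\beta_j^\top Q_A\beta_i/d_i$ for the remaining $j$. Hence
$$d_i\ge1/L,\qquad |d_j|\le L^2\delta\ \ (j\ne i),\qquad |d_j|\le2L\ \ (\text{all }j).$$

For $u\in[0,1)$ and $s\in\mathbb R$, define
$$G_u(s)=\max_{S:\,w(S)>u}\frac{y(S)+s\,d(S)}{b(S)} .$$
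The payoff after discovering $A$ exceeds $u$ exactly when $X\ge-G_u(0)$. After discovering $A\cup\{i\}$, it exceeds $u$ exactly when $X\ge-G_u(\eta)$. Integrating out $X$ gives
$$\Pi(A\cup\{i\})-\Pi(A)=\int_0^1\mathbb E\big[\Phi(G_u(\eta))-\Phi(G_u(0))\big]\,du .$$

Let $S=S(u,y)$ be a maximizer for $G_u(0)$ with the fewest elements, with ties broken by a fixed order. Put $G=G_u(0)$ and $g=d(S)/b(S)$. Then $G_u(s)\ge G+gs$ for all $s$, and
$$|g|\le C,\qquad |g|\le C\big(\delta+1/|S|\big). \tag{5}$$
We also have
$$u<w(S)\le u+L/N,\qquad\text{and so}\qquad uN/L\le|S|\le LuN+L^2. \tag{6}$$
To see the upper bound on $w(S)$, note that $\sum_{j\in S}(y_j-Gb_j)=0$, so some $j\in S$ has $y_j-Gb_j\le0$. If $w(S\setminus\{j\})>u$, then $S\setminus\{j\}$ would be a maximizer with fewer elements.

The payoff difference equals $\mathcal G-\mathcal L$, where
$$\mathcal G=\int_0^1\mathbb E\big[\Phi(G_u(\eta))-\Phi(G+g\eta)\big]du,\qquad \mathcal L=\int_0^1\mathbb E\big[\Phi(G)-\Phi(G+g\eta)\big]du .$$
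The quantity inside the expectation in $\mathcal G$ is always nonnegative.

*Step 2: The gain.* For $j\notin A$ we have $|y_j|\le L+L\,|\mathbb E[Z\mid v_A]|+2L|X|$. For $j\in A$ we have $\mathbb E|y_j|\le C$. By Markov's inequality, there is a constant $B$ such that the event
$$E=\Big\{\max_{j\notin A}|y_j|\le B,\quad\sum_{j\in A}|y_j|\le Bk\Big\}$$
has probability at least $1/2$. This event depends only on $y$.

Fix $y\in E$ and $u\in[k/(8N),1/4]$. By (6), $|S|\ge k/(8L)$. Since $|y(S)|\le B(|S|+k)$, it follows that $|G|\le C$.

Let $p=\lceil L^2\rceil$. By (5), we can choose $\delta_0$ small and $k_0\ge8Lp$ large so that
$$(p+1)\big(L^2\delta+2L|g|\big)\le\frac1{2L}. \tag{7}$$
For given $s$, put
$$e_j=(y_j-Gb_j)+s\,(d_j-gb_j).$$
Then $e(S)=0$, and every $S'$ with $w(S')>u$ satisfies
$$G_u(s)\ge G+gs+\frac{e(S')}{b(S')}. \tag{8}$$

Suppose first that $i\notin S$, and take $S'=S\cup\{i\}$. By (7) and $d_i\ge1/L$,
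$$e(S')=e_i\ge-C+\frac{s}{2L}\qquad\text{for }s\ge0 .$$

Suppose instead that $i\in S$. By (6), $w(S)\le1/2$, so at least $N/(2L)$ projects lie outside $S$. On $E$ we have $\sum_j|y_j|\le BN$, so at most $N/(4L)$ projects have $|y_j|>4LB$. Hence there is a set $H$ of $p$ projects outside $S$, each with $|y_j|\le4LB$. Its weight is at least $p/(LN)\ge w_i$. So $S'=(S\setminus\{i\})\cup H$ has weight above $u$. By (7),
$$e(S')=e(H)-e_i\ge-C+\frac{|s|}{2L}\qquad\text{for }s\le0 .$$

Thus there is a constant $s_0$ such that $e(S')\ge1$ for all $s\in[s_0,s_0+1]$ in the first case, and for all $s\in[-s_0-1,-s_0]$ in the second. In both cases $b(S')\le CuN$, by (6) and $uN\ge1$. For these $s$, the number $G+gs$ is bounded by a constant, so (8) gives
$$\Phi(G_u(s))-\Phi(G+gs)\ge\frac c{uN}.$$
Since $\eta$ is independent of $y$, it lies in the relevant interval with a fixed positive probability. Therefore, for a constant $c_1>0$,
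$$\mathcal G\ge c_1\int_{k/(8N)}^{1/4}\frac{du}{uN}=c_1\,\frac{\log(2N/k)}N. \tag{9}$$
This remains true, with the same $c_1$, if $k_0$ is increased.

*Step 3: The loss.* Given $y$, the expectation of $\Phi(G+g\eta)$ is $\Phi(G/\sqrt{1+g^2})$. By (5), $\sqrt{1+g^2}\le C_1$ for a constant $C_1$. Define
$$\psi(x)=\sup_{s\ge\max\{x,0\}}s\,\phi(s/C_1).$$
This function is bounded and nonincreasing, and it tends to zero as $x\to\infty$. We have
$$\Phi(G)-\Phi\big(G/\sqrt{1+g^2}\big)\le g^2\psi(G).$$
For $G\le0$ this holds because the left side is nonpositive. For $G>0$ it follows from the mean value theorem and $1-(1+g^2)^{-1/2}\le g^2$.

Fix $J\ge1$, take $k_0>JL+1$, and split the integral at $u=J/N$. Above this point, (5) and (6) give $g^2\le C(\delta^2+(uN)^{-2})$. Below it, $g^2\le C$ and $G\ge G_{J/N}(0)$. Hence
$$\mathcal L\le C\delta^2+\frac{C_2}N\Big(\frac1J+J\,\mathbb E\big[\psi(G_{J/N}(0))\big]\Big), \tag{10}$$
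where $C$ and $C_2$ do not depend on $J$.

Consider the $\lfloor JL\rfloor+1$ projects in $A$ with the largest $\varepsilon_j$. Their total weight exceeds $J/N$, and each satisfies
$$y_j\ge\tau_j\varepsilon_j-\big(L+L|Z|+2L|X|\big).$$
The term in parentheses has bounded expectation. The smallest of these $\varepsilon_j$ tends to infinity in probability as $k\to\infty$. So, for fixed $J$, $G_{J/N}(0)\to\infty$ in probability, uniformly over $L$-regular factor agendas and sets $A$ of size $k$. Thus $\mathbb E[\psi(G_{J/N}(0))]\to0$ uniformly.

Choose first $J$ and then $k_0$ so that the second term in (10) is at most $c_1\log2/(2N)$. Since $\log(2N/k)\ge\log2$, subtracting (10) from (9) proves the lemma. ∎

For an $L$-regular factor agenda with $q=1$, we have $Q_A\le L^3/k$ and hence $|Q_A\beta_i|\le L^4/k$. Lemma 1 then gives (1) for $k\ge k_0$.

Now add the remaining projects one at a time. Since
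$$\sum_{j=k}^{N-1}\frac1{j^2}\le2\sum_{j=k}^{N-1}\frac1{j(j+1)}=\frac{2(N-k)}{kN}, \tag{11}$$
we obtain
$$\Pi([N])-\Pi(A)\ge\frac{N-k}N\Big(c\log2-\frac{2C}k\Big).$$
Because $\log2>1/2$, this gives (2) when $K$ is large enough. ∎

### Proof of Theorem 2

For part 1, inequality (1) shows that it suffices to make both $k$ and $k^2\log(2N/k)/N$ exceed given constants. Suppose $k\ge D\sqrt{N/\log N}$, which implies $k\ge D$. If $k\le N^{3/4}$, then $\log(2N/k)\ge\frac14\log N$, so the second quantity is at least $D^2/4$. If $k>N^{3/4}$, it is at least $k^{2/3}\log2\ge D^{2/3}\log2$. Taking $D$ large proves part 1.

For part 2 we need an approximation, which we also use for Theorem 3.

**Lemma 2.** *Fix $\rho\in(0,1)$ and a base agenda with a leader. There is $C$ such that, for $n\ge2$ and every set $A$ of size $k\le n$ in the $n$-fold replica,*
$$|\Pi(A)-P(r_k)|\le C\,(k+1)\,\frac{\log n}n. \tag{12}$$
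*For each fixed $k\ge1$, expansion (3) holds.*

*Proof.* For $k\ge1$, let $\bar x=x(A)/k$, $z=\gamma_k\bar x$, and $R_i=x_i-\bar x$ for $i\in A$. Gaussian conditioning gives the following facts. The variable $z$ is $N(0,r_k^2)$ and is independent of $R$. Each $R_i$ is $N(0,(1-\rho)(1-1/k))$. An undiscovered copy of project $t$ has posterior mean $\bar m_t=\sigma_t(\theta_t+z)$. For $k=0$, put $z=0$.

*Step 1: A lower bound.* Choose an optimizer $a$ for $F(z)$ with $a_t=1$ whenever $\bar m_t\ge0$. Propose $\lfloor(n-k)a_t\rfloor$ undiscovered copies of each $t$. Only projects with negative means are rounded down, so this bundle passes. Thus
$$V\ge F(z)-(k+1)/n. \tag{13}$$
If $k=0$, then also $V\le F(0)$, because $F$ relaxes the principal's problem. This proves (12) for $k=0$. From now on, $k\ge1$.

*Step 2: The case $z\ge-\theta_*$.* Linear programming duality gives
$$F(z)=\min_{\lambda\ge0}\sum_t(w_t+\lambda\bar m_t)^+.$$
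Let $h_0=\frac12\min_{t\ne*}(\theta_*-\theta_t)$, with $h_0=1$ if $T=1$, and let $\Lambda=1/(h_0\min_t\sigma_t)$. Some minimizer satisfies $\lambda\le\Lambda$. Indeed, if $z>-\theta_*+h_0$, any minimizer has $\lambda\sigma_*h_0\le F(z)\le1$. Otherwise, all terms with $t\ne*$ vanish for $\lambda\ge\Lambda$, and the remaining term is nondecreasing in $\lambda$.

With this minimizer, every bundle $S$ that passes satisfies
$$w(S)\le\frac1n\sum_{j\in S}\big(w_{t(j)}+\lambda m_j\big)\le F(z)+\frac1n\sum_{i\in A}\big(1+\Lambda|v_i|\big). \tag{14}$$

*Step 3: The case $z=-\theta_*-h$ with $h>0$.* Here $F(z)=0$. The positive discovered values sum to
$$W(h)=\sum_{i\in A}\Big(\mu_{t(i)}+\sigma_{t(i)}\Big(R_i-\frac{\theta_*+h}{\gamma_k}\Big)\Big)^+ .$$
Each undiscovered copy of the leader has posterior mean $-\sigma_*h$. Every other undiscovered project has posterior mean at most $-c$. So a bundle that passes contains at most $k$ discovered projects, at most $\min\{n,W(h)/(\sigma_*h)\}$ undiscovered copies of the leader, and at most $CW(h)$ other projects.

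Conversely, the discovered projects with positive values can be combined with $\min\{n-k,\lfloor W(h)/(\sigma_*h)\rfloor\}$ undiscovered copies of the leader, and this bundle passes. Therefore
$$\Big|V-w_*\min\Big\{1,\frac{W(h)}{n\sigma_*h}\Big\}\Big|\le\frac Cn\sum_{i\in A}(1+|v_i|). \tag{15}$$

*Step 4: Integration.* Let $f$ be the density of $z$. Taking expectations in (13)–(15),
$$\Pi(A)=P(r_k)+w_*\,\mathbb E\int_0^\infty\min\Big\{1,\frac{W(h)}{n\sigma_*h}\Big\}f(-\theta_*-h)\,dh+O\Big(\frac kn\Big),$$
where the remaining expectation is over $R$.

Since $\gamma_k\ge\rho$ and $r_k\ge\rho$, the following hold uniformly in $k$: $f$ is bounded and Lipschitz, $\mathbb E\,W(0)\le Ck$, and $0\le W(0)-W(h)\le Ckh$. So the range $h\ge1$ contributes $O(k/n)$. On $h\le1$, replacing $W(h)$ by $W(0)$ and $f(-\theta_*-h)$ by $f(-\theta_*)$ also changes the expectation by $O(k/n)$. With $Y=W(0)/\sigma_*$, we get
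$$\Pi(A)=P(r_k)+w_*f(-\theta_*)\,\mathbb E\int_0^1\min\Big\{1,\frac Y{nh}\Big\}dh+O\Big(\frac kn\Big).$$

Splitting at $h=1/n$ shows that the last integral is at most $(1+Y\log n)/n$. This proves (12).

The integral equals $(Y/n)(1+\log(n/Y))$ if $0<Y\le n$, and it equals $1$ if $Y>n$. In all cases it differs from $Y\log n/n$ by at most $C(1+Y^2)/n$. For fixed $k$, $\mathbb E\,Y^2$ is bounded. Finally,
$$\mathbb E\,W(0)=\sum_{i\in A}I_k(t(i)),\qquad f(-\theta_*)=\phi(\theta_*/r_k)/r_k .$$
This proves (3). ∎

Now take $w_1=w_2=1/2$, $(\mu_1,\sigma_1)=(-2M,M)$, and $(\mu_2,\sigma_2)=(1,1)$, with $M\ge1$. Then $F(z)=0$ for $z<-1$, $F(z)=1$ for $z\ge2$, and
$$F(z)=\frac12+\frac12\min\Big\{1,\frac{1+z}{M(2-z)}\Big\}\qquad\text{for }-1\le z<2 .$$
Write $P(r)=\int F(z)\,r^{-1}\phi(z/r)\,dz$ and let $M\to\infty$. By dominated convergence, $P$ and $P'$ converge uniformly on $[\rho,\sqrt\rho]$ to
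$$P_\infty(r)=\tfrac12\Phi(1/r)+\tfrac12\Phi(-2/r)\qquad\text{and}\qquad P_\infty'(r)=\frac{2\phi(2/r)-\phi(1/r)}{2r^2}.$$
We have $P_\infty<1/2$. We also have $P_\infty'<0$, because $\phi(1/r)/\phi(2/r)=e^{3/(2r^2)}>2$. So for large $M$, $P<1/2$ and $P'\le-c$ on this interval. Moreover $P(0)=1/2+1/(4M)$.

Under full discovery, the principal can propose all copies of project 2 together with the copies of project 1 that have positive value. By the law of large numbers conditional on $Z$, this bundle passes with probability tending to one on the event
$$\Omega_M=\big\{M\,\mathbb E[(x_1-2)^+\mid Z]+1+\sqrt\rho\,Z>0\big\}.$$
Hence
$$\liminf_{n\to\infty}\Pi([N])\ge\mathbb E\Big[\mathbf 1_{\Omega_M}\Big(\tfrac12+\tfrac12\,\mathbb P(x_1>2\mid Z)\Big)\Big].$$
As $M\to\infty$, $\mathbb P(\Omega_M)\to1$, so the right side tends to $\frac12+\frac12\Phi(-2)$. Fix $M$ so large that it exceeds $P(0)$ and the preceding bounds on $P$ and $P'$ hold. By (12), for large $n$ full discovery beats every set of size at most $K$. By Theorem 1, it is the unique optimum.

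Finally, for $k\ge1$,
$$r_{2k}-r_k\ge\frac{r_{2k}^2-r_k^2}2=\frac{\rho^2(1-\rho)k}{2(1-\rho+k\rho)(1-\rho+2k\rho)}\ge\frac{\rho^2(1-\rho)}{4k}.$$
If $|A|=k$ and $|A'|=2k\le n$, then (12) gives
$$\Pi(A)-\Pi(A')\ge \frac ck-Ck\,\frac{\log n}{n}.$$
This is positive when $k$ is at most a small constant times $\sqrt{N/\log N}$. ∎

### Proof of Theorem 3

Expansion (3) is part of Lemma 2. By (12), the payoffs of sets of any fixed size $j\ge0$ converge to $P(r_j)$, which gives part 1.

For part 2, take $n>k$. Suppose $A$ contains a copy of a project that does not maximize $I_k$. Replace it by an undiscovered copy of a maximizer. By (3), the payoff rises by at least $(c\log n-C)/n$, which is positive for large $n$. ∎

### Proof of Corollary 1

The leader is project 2, so neither $\xi_k$ nor $I_k(2)$ depends on $\sigma_1$. Since $k\ge2$, the variable $\xi_k$ is nondegenerate. Because $\mu_1<0$, the index $I_k(1)=\mathbb E[(\mu_1+\sigma_1\xi_k)^+]$ is continuous, strictly increasing, and unbounded in $\sigma_1$. At $\sigma_1=\sigma_2$ it is strictly below $I_k(2)$, because $\mu_1<\mu_2$. So the two indices cross at a unique $\bar\sigma_k>\sigma_2$. Now apply part 2 of Theorem 3. ∎

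### Proof of Proposition 3

Fix $s\in(r_k,r_{k+1})$. For a large number $a$, take
$$\sigma_1=\sigma_2=1,\qquad\mu_1=-3a,\qquad\mu_2=a,\qquad w_1=\alpha:=\Phi(-a/s).$$
Then $F(z)=(1-\alpha)\mathbf 1\{z\ge-a\}+\alpha\,\chi(z/a)$. Here $\chi(x)$ equals $0$ for $x\le-1$, equals $(1+x)/(3-x)$ on $[-1,1]$, and equals $1$ for $x\ge1$. On the whole real line,
$$\chi(x)=\tfrac13+\tfrac49x+\tfrac4{27}x^2+O(|x|^3).$$
So, uniformly in $r\in[0,1]$ and with $\Phi(-a/0)=0$,
$$P(r)=(1-\alpha)\big(1-\Phi(-a/r)\big)+\alpha\Big(\frac13+\frac{4r^2}{27a^2}+O(a^{-3})\Big).$$

For $j\le k$ we have $r_j<s$, so $\Phi(-a/r_j)/\alpha$ is exponentially small in $a^2$. Hence, for large $a$, $P(r_k)>1-\alpha$ and $P(r_k)>P(r_j)$ for all $j<k$.

For $j>k$ we have $r_j>s$. Since $F$ vanishes below $-a$,
$$P(r_j)\le1-\Phi(-a/r_j)<1-\alpha .$$

Under full discovery, every bundle $S$ that passes satisfies
$$w(S)\le w(S)+\frac{v(S)}n\le\frac1n\sum_{j=1}^{2n}(1+a+x_j)^+ .$$
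On the event $\sqrt\rho\,Z\le-a-2$, each summand is at most $(\varepsilon_j-1)^+$. On that event, $\mathbb E[V\mid Z]\le2\,\mathbb E[(\varepsilon_1-1)^+]<1/2$. Therefore, for every $n$,
$$\Pi([N])\le1-\tfrac12\Phi\big(-(a+2)/\sqrt\rho\big).$$
Since $s<\sqrt\rho$, this is below $1-\alpha$ for large $a$.

Fix such an $a$. By Theorem 1, an optimal set has size at most $K$ or equals $[N]$. By (12) and the comparisons above, for large $n$ every set of size $k$ beats $[N]$ and every set of any other size up to $K$. ∎

### Proof of Theorem 4

All replicas are $L$-regular factor agendas for a common $L$. Let $k_t$ be the number of copies of project $t$ in $A$. We first show that
$$|Q_A\beta_t|\le C/k_t\qquad\text{whenever }k_t\ge1. \tag{16}$$
This is the known boundedness of weighted least squares solutions (Ben-Tal and Teboulle, 1990), and we include the short argument.

Let $M$ be the $(T+q)\times q$ matrix whose rows are $\beta_1,\dots,\beta_T$ followed by the rows of the identity. Let
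$$D=\operatorname{diag}(k_1/\tau_1^2,\dots,k_T/\tau_T^2,1,\dots,1),$$
and let $\mathbf e_t$ be the $t$-th unit vector of $\mathbb R^{T+q}$. Then
$$\frac{k_t}{\tau_t^2}\,Q_A\beta_t=(M^\top DM)^{-1}M^\top D\,\mathbf e_t .$$
Let $M^{(l)}$ be $M$ with its $l$-th column replaced by $\mathbf e_t$. By Cramer's rule and the Cauchy–Binet formula, the $l$-th coordinate of this vector is
$$\frac{\sum_JD_J\det M_J\,\det M^{(l)}_J}{\sum_JD_J(\det M_J)^2},$$
where $J$ ranges over sets of $q$ rows and $D_J=\prod_{j\in J}D_{jj}$. This is a weighted average of the finitely many ratios $\det M_J^{(l)}/\det M_J$ with $\det M_J\ne0$. These ratios do not depend on $A$ or $n$, which proves (16).

Now let $A$ be optimal, and take $K\ge k_0$ large. Suppose that $K<k_t<n$, and add the remaining copies of $t$ one at a time. By Lemma 1, (16), and (11) with $n$ in place of $N$, the payoff rises by at least
$$\frac{n-k_t}{n}\Big(c-\frac C{k_t}\Big)>0 .$$
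This contradicts optimality. So $k_t>K$ implies $k_t=n$.

Let $U$ be the span of $\{\beta_t:k_t>K\}$. A project whose loading lies outside $U$ has at most $K$ discovered copies, by definition.

Suppose $\beta_s\in U$. Since $\beta_s\ne0$, some $k_t$ exceeds $K$, so $|A|\ge n>K$. The vector $\beta_s$ is a linear combination of loadings $\beta_t$ with $k_t=n$. Its coefficients can be bounded by a constant, because there are only finitely many sets of base projects. Thus (16) gives $|Q_A\beta_s|\le C/n$. If some copy of $s$ were undiscovered, Lemma 1 shows that discovering it would gain at least $c/n-C/n^2$. This is positive for $K$ large, again contradicting optimality. Hence $k_s=n$. ∎
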